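# Kicked Adan: Optimal Nesterov Acceleration in the ℓ∞ Geometry, and Norms That Forbid It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adan optimizer combines coordinate-wise step sizes, Nesterov momentum and restarts. Its guarantee under a Lipschitz Hessian is Euclidean, and shows no benefit from the coordinate-wise steps. We determine the optimal guarantee in their natural geometry, where the gradient and Hessian are Lipschitz with respect to $\ell_\infty$ and the goal is $\mathbb E\|\nabla f\|_1\le\epsilon$. Under a weighted variance bound, a variant of Adan with a random kick at each restart needs $O(\epsilon^{-7/4}+\epsilon^{-7/2}/b)$ iterations at batch size $b$. The bound has no dimension factor, logarithm or gradient bound, and we prove a matching lower bound. With exact gradients, the optimal exponent is $7/4$ in every $\ell_p$ with $1<p\le\infty$. In $\ell_1$, however, even convex quadratics require $\Omega(\epsilon^{-2})$ gradients. For a family of mixed norms we determine the whole transition between the two rates. The lower bounds hold in high dimension, for deterministic algorithms and for those with a finite random seed independent of the dimension.

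## 1 Introduction

Adaptive optimizers rescale each coordinate so that all coordinates move by comparable amounts. Their natural geometry therefore measures steps in $\ell_\infty$ and gradients in $\ell_1$. Nesterov acceleration fits this geometry badly: on general $\ell_\infty$-smooth convex functions in high dimension, it is impossible up to a logarithm [2].

Xie et al. [1] combine the two ideas in Adan. Under a Lipschitz Hessian, they state a complexity of $O(c_\infty^{1.25}\epsilon^{-3.5})$ for restarted Adan, where $c_\infty$ bounds the stochastic gradients. They also allow batches of size $\epsilon^{-1.5}$, which gives $\epsilon^{-2}$ iterations. Their smoothness constants are Euclidean, and their second moment is almost frozen within each restart cycle. This leaves open whether a method can have the $\ell_\infty$ constants and the accelerated rate together.

**Table 1.** Iteration complexity under a Lipschitz gradient and Hessian. Stationarity is measured in the dual norm. Rows without $b$ use exact gradients.

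| Geometry | Source | Iterations |
|---|---|---|
| $\ell_2$ | Adan [1] | $O(\epsilon^{-2})$ at $b=\epsilon^{-1.5}$ |
| $\ell_2$ | [5] | $O(\epsilon^{-7/4}+\epsilon^{-7/2}/b)$ |
| any norm | steepest descent | $O(\epsilon^{-2})$ |
| $\ell_\infty$ | **Theorems 1, 2** | $\Theta(\epsilon^{-7/4}+\epsilon^{-7/2}/b)$ |
| $\ell_p$, fixed $1<p<\infty$ | **Corollary 1** | $\Theta(\epsilon^{-7/4})$ |
| spectral, $n\times n$ | **Theorem 3** | $O(\log(2n)\,\epsilon^{-7/4})$ |
| $\ell_2(\ell_1^J)$ | **Corollary 1** | $\Theta(\min\{\sqrt{\log 2J}\,\epsilon^{-7/4},\epsilon^{-2}\})$ |
| $\ell_1$ | **Corollary 1** | $\Theta(\epsilon^{-2})$ |

**We make three contributions.**

Firstly, we give an accelerated method for the $\ell_\infty$ geometry. Like Adan, it evaluates gradients only at its iterates and stores a constant number of vectors. To our knowledge, the best previous dimension-free iteration bound in this geometry was $O(\epsilon^{-2})$, even with exact gradients.

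Secondly, we show that its complexity is optimal in all problem parameters. In particular, the largest batch size that preserves the optimal sample complexity is of order $\epsilon^{-7/4}$.

Finally, we show how far this acceleration extends. With exact gradients it holds in any norm, at a cost linear in a martingale constant of that norm. Our lower bounds show that this linear dependence is optimal, and that acceleration fails entirely in $\ell_1$. Hence no guarantee that is uniform over all norms can beat $\epsilon^{-2}$ within our class of algorithms.

## 2 Related Work

In Euclidean space, restarted Nesterov momentum attains $O(\epsilon^{-7/4})$ with exact gradients [3]. Cutkosky, Mehta and Orabona [4] choose the steps by online learning, a viewpoint that we adopt. Patitucci, Jiang and Mokhtari [5] use it to obtain the Euclidean counterpart of Theorem 1. In general norms, momentum with extrapolation gives an $\epsilon^{-7/2}$ noise term but keeps an $\epsilon^{-2}$ deterministic term [6].

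Adaptive methods accelerate on convex problems when one diagonal matrix bounds all Hessians [7], [8]. This is much stronger than $\ell_\infty$ smoothness, as Sec. 4 illustrates. For a single convex quadratic the two conditions agree up to a constant, by the little Grothendieck inequality, and this fact motivated our method. Sherman [9] overcame a related $\ell_\infty$ barrier for bilinear games.

Lemma 1 is a regret bound of the optimistic AdaGrad type [10], [11]. Lemma 3 builds on the link between adaptive regret and unconditional martingale differences (UMD) found in [12]. The new algorithmic ingredient is the kick that cancels the regret.

Our lower bounds use the chain of Carmon et al. [13], the Bernoulli oracle of Arjevani et al. [14], and the block structure behind Zhou's sharp Euclidean bound [15]. That bound was extended to randomized algorithms in [16]. Theorem 2 transfers these Euclidean rates to $\ell_\infty$, while Theorem 4 exceeds them in other norms.

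## 3 Methodology

### 3.1 Preliminaries

We minimize a possibly nonconvex $f:\mathbb R^d\to\mathbb R$, starting from the origin. As in Theorem 2 of [1], there is no weight decay. For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, write $\|H\|=\sup_{\|u\|\le1}\|Hu\|_*$. Squares, roots, signs and quotients of vectors are coordinate-wise, with $0/0=\operatorname{sign}(0)=0$.

Adan starts from the following form of Nesterov momentum, which needs no extrapolation point:
$$m_k=(1-\beta_1)m_{k-1}+g_k+(1-\beta_1)(g_k-g_{k-1}).$$
We keep this recursion with $\beta_1=0$, and change the second moment and the restart.

### 3.2 Kicked Adaptive Nesterov Momentum

> **Algorithm 1 (Kicked Adan).**
> **Input:** $\theta_0=0$, step size $\eta$, cycle length $K\ge7$, number of cycles $S$, batch size $b$.
>
> Repeat $S$ times:
>
> 1. Compute a mini-batch gradient $g_0$ at $\theta_0$. Set $m_0=g_0$ and $n_0=0$.
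> 2. For $k=1,\dots,K$, set
> $$s_k=-\eta\,\frac{m_{k-1}}{\sqrt{m_{k-1}^2+n_{k-1}}},\qquad \theta_k=\theta_{k-1}+s_k.$$
> Compute a mini-batch gradient $g_k$ at $\theta_k$, and set
> $$e_k=g_k-g_{k-1},\qquad m_k=m_{k-1}+g_k+e_k,\qquad n_k=n_{k-1}+e_k^2.$$
> 3. Record $\bar\theta=\frac1K\sum_{k=1}^K\theta_k$.
> 4. With independent uniform signs $r_k$, let $P=\sum_kr_ks_k$ and $Q=\sum_kr_ke_k$. Restart from
> $$\theta^+=\theta_K+P-7\eta\operatorname{sign}(Q).$$
>
> **Output:** the average $\bar\theta$ of a uniformly random cycle.

The sums can be accumulated on the fly, so the memory is $O(d)$.

**Main Iteration.** The inner loop satisfies a deterministic inequality, proved in Sec. A.1.

**Lemma 1.** For any vectors $g_0,\dots,g_K$,
$$\sum_{k=1}^K\langle g_k,s_k\rangle\le-\eta\Big\|\sum_{k=1}^Kg_k\Big\|_1+4\eta\|\sqrt{n_K}\|_1 .$$

**Restart with a Kick.** The kick pays for the last term. To see the idea, suppose that $f$ is quadratic with Hessian $H$. The cycle changes $f$ by $\sum\langle g_k,s_k\rangle-\frac12\sum\langle Hs_k,s_k\rangle$. Moving by $P$ cancels the second sum in expectation, whatever the signs of the eigenvalues of $H$. This move also changes the gradient by $HP=Q$. A sign step against $Q$ then gains $7\eta\,\mathbb E\|Q\|_1\ge4\eta\|\sqrt{n_K}\|_1$. Its curvature cost is $O(\|H\|\eta^2)$, paid only once per cycle.

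## 4 Convergence Analysis

**Assumption 1 (smoothness).** $f\in C^2$, $f(0)-\inf f\le\Delta$, and $\|\nabla^2f(x)\|\le L$ for all $x$.

**Assumption 2 (Lipschitz Hessian).** $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$.

**Assumption 3 (noise, used for $\ell_\infty$).** A call at $x$ returns $\nabla f(x)+\xi$. For a fixed positive probability vector $\pi$, conditionally on the past,
$$\mathbb E\xi=0,\qquad \mathbb E\sum_i\xi_i^2/\pi_i\le\sigma^2 .$$

The algorithm does not know $\pi$. Coordinate-wise variance bounds $\sigma_i^2$ imply Assumption 3 with $\sigma=\sum_i\sigma_i$. Define
$$\mathcal N=\frac{\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}},\qquad \mathcal S=\frac{\Delta\rho^{1/2}\sigma^2}{\epsilon^{7/2}},\qquad \epsilon_0=\min\Big\{\frac{L^2}\rho,(\Delta^2\rho)^{1/3}\Big\}.$$
Throughout, $c$ and $C$ denote positive absolute constants.

**Acceleration in $\ell_\infty$.** The following theorem is proved in Sec. A.2.

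**Theorem 1.** Let Assumptions 1–3 hold for $\ell_\infty$, and put $R=\eta K$. The output of Algorithm 1 satisfies
$$\mathbb E\|\nabla f(\bar\theta)\|_1\le\frac\Delta{RS}+\frac{25LR}{K^2}+\frac{11\sigma}{\sqrt{bK}}+3\rho R^2.\tag{1}$$
For $\epsilon\le\epsilon_0$, choose
$$R=\sqrt{\frac\epsilon{12\rho}},\qquad S=\Big\lceil\frac{4\Delta}{R\epsilon}\Big\rceil,\qquad K=\Big\lceil\max\Big\{7,\ 10\sqrt{\frac{LR}\epsilon},\ \frac{(44\sigma)^2}{b\epsilon^2}\Big\}\Big\rceil .$$
Then $\mathbb E\|\nabla f(\bar\theta)\|_1\le\epsilon$ after at most $C(\mathcal N+\mathcal S/b)$ iterations.

Euclidean constants $L_2,\rho_2,\sigma_2$ give our assumptions with $L=dL_2$, $\rho=d^{3/2}\rho_2$ and $\sigma=\sqrt d\,\sigma_2$. For the target $\|\nabla f\|_1\le\sqrt d\,\epsilon$, all powers of $d$ then cancel. The $\ell_\infty$ constants can be far smaller. For example, $\log\sum_i(e^{\theta_i}+e^{-\theta_i})$ has $L\le1$ and $\rho\le2$. Each diagonal entry of its Hessian reaches $1/4$ somewhere, so any common diagonal bound has trace at least $d/4$.

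**Matching Lower Bound.** Call an algorithm *finitely randomized* if it is deterministic given a seed from a finite set. This set may depend on the accuracy and the problem parameters, but not on the dimension. Adan and Algorithm 1 both qualify. No restriction is placed on the query points or on computation.

**Theorem 2.** Let $\epsilon\le c\epsilon_0$. Suppose a finitely randomized algorithm with batch size $b$ guarantees $\mathbb E\|\nabla f(\text{output})\|_1\le\epsilon$ in every dimension, under Assumptions 1–3 for $\ell_\infty$. Then its iteration budget is at least $c(\mathcal N+\mathcal S/b)$.

The proof is in Sec. A.5. Thus batching preserves the optimal sample complexity up to $b\asymp\mathcal S/\mathcal N=\sigma^2\rho^{1/4}L^{-1/2}\epsilon^{-7/4}$, and no further.

**General Norms.** From now on gradients are exact. Call $r\in\mathbb R^K$ *dense* if it is uniform on $\{\pm1\}^K$, and *sparse* if it is $\pm\sqrt K$ times a uniformly random basis vector, with a uniform sign. A norm is *$\beta$-admissible*, where $\beta\ge1$, if one of these two choices satisfies
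$$\mathbb E\Big\|\sum_{k=1}^K(e_k-\mathbb E_{k-1}e_k)\Big\|_*\le\beta\Big(\mathbb E\Big\|\sum_{k=1}^Kr_ke_k\Big\|_*^2\Big)^{1/2}\tag{2}$$
for all $K$ and all adapted sequences $(e_k)$ on finite probability spaces. Here $r$ is independent of the sequence.

**Theorem 3.** Let Assumptions 1–2 hold for a $\beta$-admissible norm, and let $\epsilon\le\epsilon_0$. Some finitely randomized algorithm attains $\mathbb E\|\nabla f\|_*\le\epsilon$ with at most $C\beta\mathcal N$ exact gradients. One may take:

- $\beta=O_p(1)$ for $\ell_p$ with $1<p<\infty$;
- $\beta=O(\log 2n)$ for the spectral norm on $n\times n$ matrices;
- $\beta=O(\sqrt{\log 2J})$ for the norm $\ell_2(\ell_1^J)$, given by $\|x\|^2=\sum_i(\sum_{j\le J}|x_{ij}|)^2$.

The proof is in Sec. A.3. It bounds the number of queries only, because its step rule comes from a minimax argument and is not explicit.

**Norms That Forbid Acceleration.** The next theorem is proved in Secs. A.4 and A.6.

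**Theorem 4.** Consider finitely randomized algorithms that attain $\mathbb E\|\nabla f\|_*\le\epsilon$ with exact gradients under Assumptions 1–2.

(a) In $\ell_2(\ell_1^J)$, with arbitrarily many rows and $\epsilon\le c\epsilon_0$, they need at least $c\min\{\sqrt{\log2J}\,\mathcal N,\ \Delta L/\epsilon^2\}$ queries.

(b) In $\ell_1$, with arbitrary dimension and $\epsilon^2\le c\Delta L$, they need at least $c\Delta L/\epsilon^2$ queries, even on convex quadratics.

By contrast, on $\ell_\infty$ quadratics, (1) with $\rho=\sigma=0$ and $S=1$ gives error $10\sqrt{\Delta L}/K$ for the best $R$.

**Corollary 1.** For small $\epsilon$, the worst-case exact-gradient complexity of finitely randomized algorithms is $\Theta_p(\mathcal N)$ in $\ell_p$ for $1<p\le\infty$, and $\Theta(\Delta L/\epsilon^2)$ in $\ell_1$. In $\ell_2(\ell_1^J)$, Theorem 4(a) is tight up to an absolute constant.

## 5 Conclusion

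Coordinate-wise steps, Nesterov momentum and kicked restarts together attain the optimal rate in the $\ell_\infty$ geometry under a Lipschitz Hessian. The lower bounds show that this acceleration depends on the norm. Our results concern a modification of Adan, and we make no claim about the unmodified optimizer or about empirical performance. Whether the logarithm for the spectral norm is necessary remains open.

# Supplementary Material

Secs. A.1–A.3 prove the upper bounds, and Secs. A.4–A.6 prove the lower bounds.

## Appendix A: Technical Proofs

We use Khintchine's inequality for independent uniform signs:
$$\|w\|_2/\sqrt3\le\mathbb E\Big|\sum_kr_kw_k\Big|\le\|w\|_2.\tag{3}$$

### A.1 Proof of Lemma 1

Fix one coordinate. Let $G_k=\sum_{j=1}^kg_j$ and $\phi_k(x)=\sqrt{x^2+n_k}$. Induction gives $m_k=G_k+g_k$, so
$$G_{k-1}=m_{k-1}-g_{k-1},\qquad G_k=m_{k-1}+e_k .$$

The number $u=-s_k/\eta$ is a subgradient of $\phi_{k-1}$ at $m_{k-1}$. This function is convex and 1-Lipschitz, and its second derivative is at most $1/a$, where $a=\sqrt{n_{k-1}}$. Therefore
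$$\phi_{k-1}(G_{k-1})\ge\phi_{k-1}(m_{k-1})-ug_{k-1},\qquad \phi_{k-1}(G_k)\le\phi_{k-1}(m_{k-1})+ue_k+\delta,$$
where $\delta=\min\{2|e_k|,e_k^2/(2a)\}$, read as $2|e_k|$ if $a=0$.

Since $\delta(2a+|e_k|)\le3e_k^2$ and $\sqrt{n_k}-a\ge e_k^2/(2a+|e_k|)$, we have $\delta\le3(\sqrt{n_k}-a)$. Also $\phi_k\le\phi_{k-1}+\sqrt{n_k}-a$. Together these give
$$-ug_k+\phi_k(G_k)-\phi_{k-1}(G_{k-1})\le4(\sqrt{n_k}-\sqrt{n_{k-1}}).$$
Sum over $k$, using $\phi_0(G_0)=0$ and $\phi_K(G_K)\ge|G_K|$. Then sum over coordinates and multiply by $\eta$. ∎

### A.2 Proof of Theorem 1

The next lemma describes one restart cycle in any norm. Write $\nabla_k=\nabla f(\theta_k)$.

**Lemma 2.** Let Assumptions 1–2 hold, and fix steps $s_k=\theta_k-\theta_{k-1}$ with $\|s_k\|\le\eta$. Let $R=\eta K$, let $r$ be dense or sparse, and put
$$P=\sum_kr_ks_k,\qquad Q^\circ=\sum_kr_k(\nabla_k-\nabla_{k-1}).$$
Let $W$ be an odd function of $r$ with $\|W\|\le R$, and set $\theta^+=\theta_K+P-W$. Then
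$$R\|\nabla f(\bar\theta)\|_*+\mathbb E_rf(\theta^+)-f(\theta_0)\le\sum_{k=1}^K\langle\nabla_k,s_k\rangle+\eta\Big\|\sum_{k=1}^K\nabla_k\Big\|_*+\mathbb E_r\Big[\frac L2\|W\|^2-\langle Q^\circ,W\rangle\Big]+3\rho R^3 .$$

*Proof.* Both laws of $r$ are symmetric and satisfy $\mathbb Err^\top=I$ and $\sum|r_k|\le K$. Let $H=\nabla^2f(\theta_K)$.

*The cycle.* Expand $f(\theta_{k-1})$ around $\theta_k$, and use $\|\nabla^2f(\theta_k)-H\|\le\rho\eta(K-k)$. The error is at most $\rho\eta^3(\frac{K-k}2+\frac16)$. Summing over $k$,
$$f(\theta_K)-f(\theta_0)\le\sum_k\langle\nabla_k,s_k\rangle-\frac12\sum_k\langle Hs_k,s_k\rangle+\frac14\rho R^3.\tag{4}$$

*The kick.* We have $\|\nabla_k-\nabla_{k-1}-Hs_k\|_*\le\rho R\eta$, and hence $\|Q^\circ-HP\|_*\le\rho R^2$. The vector $P-W$ has mean zero and norm at most $2R$. Expanding around $\theta_K$ gives
$$\begin{aligned}\mathbb E_rf(\theta^+)-f(\theta_K)&\le\mathbb E_r\Big[\frac12\langle HP,P\rangle-\langle HP,W\rangle+\frac L2\|W\|^2\Big]+\frac43\rho R^3\\&\le\frac12\sum_k\langle Hs_k,s_k\rangle+\mathbb E_r\Big[\frac L2\|W\|^2-\langle Q^\circ,W\rangle\Big]+\frac73\rho R^3.\end{aligned}\tag{5}$$

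*The average.* For $1\le k\le K$ we have $\|\theta_k-\bar\theta\|\le R/2$. Expand each $\nabla_k$ around $\bar\theta$. The linear terms sum to zero, so
$$R\|\nabla f(\bar\theta)\|_*\le\eta\Big\|\sum_k\nabla_k\Big\|_*+\frac18\rho R^3.\tag{6}$$
Adding (4)–(6) proves the lemma. ∎

Now condition on the start of a cycle of Algorithm 1. The signs do not affect the iterates within the cycle. We may thus apply Lemma 2 with $W=7\eta\operatorname{sign}(Q)$, which has $\|W\|_\infty\le R$ because $K\ge7$.

Put $\xi_k=g_k-\nabla_k$ and $\nu=\sigma/\sqrt b$. By Cauchy–Schwarz, $\|x\|_1^2\le\sum_ix_i^2/\pi_i$. The $\xi_k$ are martingale differences with second moment at most $\nu^2$ in this Hilbert norm. Hence
$$\mathbb E\Big\|\sum_{k=1}^K\xi_k\Big\|_1\le\nu\sqrt K,\qquad \mathbb E\|Q-Q^\circ\|_1\le\nu\sqrt{2K}.$$

The step $s_k$ is fixed before $g_k$ is drawn, so $\mathbb E\langle\xi_k,s_k\rangle=0$. Lemma 1 therefore gives
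$$\mathbb E\Big[\sum_k\langle\nabla_k,s_k\rangle+\eta\Big\|\sum_k\nabla_k\Big\|_1\Big]\le4\eta\,\mathbb E\|\sqrt{n_K}\|_1+\eta\nu\sqrt K .$$
Applying (3) to each coordinate of $Q$, and using $7/\sqrt3>4$,
$$\mathbb E\langle Q^\circ,W\rangle\ge7\eta\,\mathbb E\|Q\|_1-7\eta\nu\sqrt{2K}\ge4\eta\,\mathbb E\|\sqrt{n_K}\|_1-10\eta\nu\sqrt K .$$
The two terms containing $n_K$ cancel in Lemma 2, leaving
$$R\,\mathbb E\|\nabla f(\bar\theta)\|_1\le f(\theta_0)-\mathbb Ef(\theta^+)+25L\eta^2+11\eta\nu\sqrt K+3\rho R^3 .$$

Sum over the $S$ cycles and divide by $RS$ to obtain (1). With the stated parameters, each term of (1) is at most $\epsilon/4$. For $\epsilon\le\epsilon_0$, the number of iterations is $S(K+1)\le C(\mathcal N+\mathcal S/b)$. ∎

### A.3 Proof of Theorem 3

**Lemma 3.** Fix a $\beta$-admissible norm, $K$ and $\lambda>0$. There are rules $v_k=v_k(g_0,\dots,g_{k-1})$ with values in the unit ball such that every sequence $g_0,\dots,g_K$ satisfies
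$$\sum_{k=1}^K\langle g_k,v_k\rangle+\Big\|\sum_{k=1}^Kg_k\Big\|_*\le\frac{\lambda\beta^2}2+\frac1{2\lambda}\mathbb E_r\Big\|\sum_kr_k(g_k-g_{k-1})\Big\|_*^2 .$$

*Proof.* The rules form a convex set that is compact in the product topology, and each sequence imposes a closed affine constraint. It therefore suffices to treat finitely many sequences. By the minimax theorem, it then suffices to satisfy the inequality in expectation under any given distribution on them.

Let $u$ minimize $\langle\sum_kg_k,u\rangle$ over the unit ball. Take $v_k=\mathbb E_{k-1}u$, conditioning on $g_0,\dots,g_{k-1}$. Then $\mathbb E\langle g_k,v_k\rangle=\mathbb E\langle\mathbb E_{k-1}g_k,u\rangle$. With $e_k=g_k-g_{k-1}$, the left side has expectation
$$\mathbb E\Big\langle\sum_k(\mathbb E_{k-1}g_k-g_k),u\Big\rangle\le\mathbb E\Big\|\sum_k(e_k-\mathbb E_{k-1}e_k)\Big\|_* .$$
Apply (2) and the AM–GM inequality. ∎

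Run cycles with $s_k=\eta v_k$ and $\lambda=L\eta$. At each restart choose $W$, odd in $r$, such that
$$\|W\|=\|Q^\circ\|_*/L,\qquad \langle Q^\circ,W\rangle=\|Q^\circ\|_*^2/L.$$
Since $\|Q^\circ\|_*\le LR$, Lemma 2 applies. Its bracket equals $-\|Q^\circ\|_*^2/(2L)$, which cancels $\eta$ times the last term of Lemma 3. Summing over cycles,
$$\mathbb E\|\nabla f(\bar\theta)\|_*\le\frac\Delta{RS}+\frac{\beta^2LR}{2K^2}+3\rho R^2.$$
Take $R$ and $S$ as in Theorem 1, and $K=\lceil\beta\sqrt{LR/\epsilon}\rceil$. This proves the query bound. It remains to estimate $\beta$.

*UMD norms.* Suppose that, for some $s\ge2$, changing the signs of the differences of a martingale increases the $L^s$ norm of their sum by at most a factor $U$. Let $u$ be a unit vector norming $\sum_k(e_k-\mathbb E_{k-1}e_k)$. For dense $r$, the left side of (2) equals
$$\mathbb E\sum_k\langle e_k,\mathbb E_ku-\mathbb E_{k-1}u\rangle=\mathbb E\Big\langle\sum_kr_ke_k,\ \sum_kr_k(\mathbb E_ku-\mathbb E_{k-1}u)\Big\rangle .$$
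Cauchy–Schwarz gives (2) with $\beta=2U$.

For $\ell_p$ with $1<p<\infty$, the constant $U$ at $s=2$ is bounded in terms of $p$ alone [17]. The Schatten $s$-norm has $U=O(s)$ for $s\ge2$ [18]. At $s=2+\ln n$ it is within a factor $e$ of the spectral norm.

*Mixed norms.* For $s=2+\ln J$, the dual norm $\ell_2(\ell_\infty^J)$ is within a factor $e$ of $\ell_2(\ell_s^J)$. Half the square of the latter norm is $(s-1)$-smooth, by the standard fact for $\ell_s$ applied to each row. In that norm,
$$\mathbb E\Big\|\sum_k(e_k-\mathbb E_{k-1}e_k)\Big\|^2\le4(s-1)\sum_k\mathbb E\|e_k\|^2 .$$
For sparse $r$, the last sum equals $\mathbb E\|\sum_kr_ke_k\|^2$. Thus $\beta=2e\sqrt s$ is admissible. ∎

### A.4 Proof of Theorem 4(a)

Call $F:\mathbb R^N\to\mathbb R$ a *zero-chain* if, whenever $y$ is supported on the first $j$ coordinates, $\nabla F(y)$ is supported on the first $j+1$. We build a long zero-chain for a total variation norm and then hide it in $\ell_2(\ell_1^J)$.

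For $y,w\in\mathbb R^k$, put $y_{k+1}=0$ and $\bar w_j=w_1+\dots+w_j$. Define
$$|y|=\sum_{j=1}^k|y_j-y_{j+1}|,\qquad |w|_*=\max_j|\bar w_j| .$$
These norms are dual, by summation by parts. For a vector divided into consecutive *segments*, let $\|\cdot\|_V$ be the Euclidean combination of the norms $|\cdot|$ of its segments. Its dual $\|\cdot\|_{V*}$ combines the norms $|\cdot|_*$ in the same way.

**The chain.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Phi(a)=10(\pi/2+\arctan a)$. Following [13], put
$$h(x,a)=\Psi(-x)\Phi(-a)-\Psi(x)\Phi(a).$$
This function has the following properties:

- Its derivatives of orders one to three are bounded, and $h>-32$.
- $\nabla h(0,a)=0$ for all $a$.
- $\partial_1h\le0$ and $-10\le\partial_2h\le0$.
- $\partial_2h(x,a)\le-1$ when $|x|\ge1$ and $|a|\le3$.

**Lemma 4.** For positive integers $M,\gamma,k$, there is a zero-chain $F$ on $N=M(\gamma k+2)$ coordinates, divided into segments of length at most $k$, such that:

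1. Assumptions 1–2 hold for $\|\cdot\|_V$ with constants $(\Delta,L,\rho)=(32M,\ C\gamma^2k,\ C)$.
2. $\|\nabla F(y)\|_{V*}\ge1/2$ whenever $y_N=0$.

*Proof.* Let $n=\gamma k$. Block $t\le M$ has coordinates $(a_t,z_{t,1},\dots,z_{t,n},x_t)$. Its two endpoints are singleton segments, and the rest forms $\gamma$ segments of length $k$. Set
$$z_{t,0}=a_t/\sqrt\gamma,\qquad z_{t,n+1}=x_t/\sqrt\gamma,\qquad \delta_{t,j}=z_{t,j}-z_{t,j+1}.$$
With $x_0=1$ and $\Lambda=6\gamma(n+1)$, define
$$F=\sum_{t=1}^M\Big[h(x_{t-1},a_t)+\frac\Lambda2\sum_{j=0}^n\delta_{t,j}^2\Big].$$

Apart from $h(1,a_1)$, each term involves two consecutive coordinates and has zero gradient when both vanish. So $F$ is a zero-chain. Also $F(0)\le0$ and $F\ge-32M$.

Differences within segments contribute at most $\|y\|_V^2$ to $\sum\delta_{t,j}^2$, and differences between segments at most $4\|y\|_V^2$. The quadratic part thus has Hessian norm at most $5\Lambda\le60\gamma^2k$. The $h$ terms act on disjoint pairs of singleton segments, so their sum has bounded second and third derivatives. This proves the first claim.

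For the second, let $t$ be the first index with $|x_t|<1$. For $0\le j\le n$, let $v^j$ equal $1$ at $a_t$, $1/\sqrt\gamma$ at $z_{t,1},\dots,z_{t,j}$, and $0$ elsewhere. Obtain $v^{n+1}$ from $v^n$ by also putting $1$ at $x_t$. All these vectors have $\|v^j\|_V\le\sqrt3$.

If $|a_t|\le3$, then $\langle\nabla F,v^{n+1}\rangle\le-1$, because $v^{n+1}$ leaves every difference unchanged. Otherwise $|a_t-x_t|>2$, so some $j$ has $|\delta_{t,j}|>2/((n+1)\sqrt\gamma)$. For this $j$,
$$|\langle\nabla F,v^j\rangle|=\big|\partial_2h(x_{t-1},a_t)+\Lambda\delta_{t,j}/\sqrt\gamma\big|\ge12-10 .$$
In both cases $\|\nabla F\|_{V*}\ge1/\sqrt3$. ∎

**The embedding.**

**Lemma 5.** Suppose $2^{k-1}\le J$, and fix an integer $I$. In $\ell_2(\ell_1^J)$ with $2kI$ rows per segment, one can choose functionals $A_1,\dots,A_N$ successively, each vanishing on up to $I$ points announced just before its choice, such that
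$$\tfrac12\|w\|_{V*}\le\Big\|\sum_jw_jA_j\Big\|_*\le3\|w\|_{V*}\qquad\text{for all }w.\tag{7}$$

*Proof.* Different segments use disjoint rows, so consider one segment, say of length $k$. Each of its $D=2kI$ rows begins *live*, with an active set of $2^{k-1}$ columns.

At step 1, the template of a row is the indicator of its active set. At each later step, it is $+1$ on half of the active set, $-1$ on the other half, and $0$ elsewhere. Dead rows have template zero.

Let row $i$ of $A_j$ be $\tau_i/\sqrt D$ times its template. The vectors $\tau\in[-1,1]^D$ for which $A_j$ vanishes on the announced points form a nonempty polytope. Choose a vertex. It has at most $I$ entries other than $\pm1$, and we declare those rows dead. In every surviving row, keep active the columns on which $A_j$ agrees with $A_1$. After $k$ steps, at least $D/2$ rows are live.

In any fixed entry, the values of $\sqrt D(A_1,\dots,A_k)$ have the form $\pm(1,\dots,1,\tau,0,\dots,0)$ with $|\tau|\le1$. The inner product of this pattern with $w$ is $\pm((1-\tau)\bar w_{j-1}+\tau\bar w_j)$ for some $j$, where $\bar w_0=0$. Its magnitude is at most $3|w|_*$, which gives the upper bound.

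In a live row, these inner products include, up to sign, $\bar w_k$ and $2\bar w_{j-1}-\bar w_j$ for every $2\le j\le k$. If all have magnitude at most $\mu$, backward induction gives $|w|_*\le\mu$. At least half the rows are live, so the lower bound follows. ∎

**Completing the proof.** Let $Ax=(\langle A_j,x\rangle)_{j\le N}$ and
$$f(x)=8\epsilon\ell\,F(Ax/\ell).$$
Let $\mathcal Z$ be the seed set, take $I=N|\mathcal Z|$, and count the output as a final query. Choose $A_j$ to vanish on the first $j$ queries of every seed.

This choice is consistent. All functionals from $A_j$ onward vanish on query $j$, so by the zero-chain property its answer depends only on $A_1,\dots,A_j$. Query $j+1$ is therefore known before $A_{j+1}$ is chosen.

Each of the first $N$ queries has $(Ax)_N=0$. Lemma 4 and (7) give $\|\nabla f(x)\|_*\ge2\epsilon$ at all of them.

By duality, $\|Ax\|_V\le3\|x\|$. Put $\kappa=L/\sqrt{\rho\epsilon}$. Assumptions 1–2 then hold for $f$ if
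$$\ell=C\sqrt{\epsilon/\rho},\qquad M=\lfloor\Delta/(256\epsilon\ell)\rfloor,\qquad \gamma^2k\le c\kappa .$$
Take $k=\min\{1+\lfloor\log_2J\rfloor,\lfloor c\kappa\rfloor\}$ and $\gamma=\lfloor\sqrt{c\kappa/k}\rfloor$. These integers and $M$ are positive when $\epsilon/\epsilon_0$ is small enough. Finally,
$$N\ge c\,\Delta\rho^{1/2}\epsilon^{-3/2}\sqrt{k\kappa}\ge c\min\{\sqrt{\log2J}\,\mathcal N,\ \Delta L/\epsilon^2\}.\qquad∎$$

### A.5 Proof of Theorem 2

**Reduction from $\ell_2$.** Given a Euclidean instance $\tilde f$ on $\mathbb R^D$, let $d=2^D$. Let $B$ be the $D\times d$ matrix whose columns are all the sign vectors, divided by $d$. By (3) and the orthogonality of the signs,
$$\|w\|_2/\sqrt3\le\|B^\top w\|_1\le\|w\|_2,\qquad d\,\|B^\top w\|_2^2=\|w\|_2^2 .$$
Duality gives $\|Bx\|_2\le\|x\|_\infty$. Hence $f(x)=\tilde f(Bx)$ satisfies Assumptions 1–2 for $\ell_\infty$ with the same constants. An oracle for $\tilde f$ with Euclidean variance $\sigma^2$ gives Assumption 3 with uniform $\pi$.

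An $\ell_\infty$ algorithm with accuracy $\epsilon$ thus yields a Euclidean algorithm with accuracy $\sqrt3\epsilon$, at the same cost and with the same seed set. It suffices to prove the two Euclidean bounds.

**Iterations.** Theorem 4(a) with $J=1$ gives $c\mathcal N$ iterations. The oracle there is exact, so the batch size is irrelevant.

**Samples.** We follow [14]. Let $F(y)=\sum_{t=1}^Mh(y_{t-1},y_t)$ with $y_0=1$. If $y_M=0$, the first $t$ with $|y_t|<1$ has $\partial_tF\le-1$. Put $\tilde f(x)=2\epsilon\ell F(U^\top x/\ell)$, where $U$ has orthonormal columns $u_j$ and $\ell,M$ are as in Sec. A.4. Assumptions 1–2 hold for $\ell_2$.

Let $j$ be the last nonzero coordinate of $U^\top x$, or $0$ if there is none. If $j<M$, the oracle multiplies coordinate $j+1$ of $\nabla F$ by $Z/p_0$. Here $Z$ is a fresh Bernoulli variable with mean $p_0=\min\{1,400\epsilon^2/\sigma^2\}$. That coordinate has magnitude at most $10$, so the oracle is unbiased with variance at most $\sigma^2$.

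A run of $T$ calls has finitely many seeds and Bernoulli outcomes. Across all of them, choose $u_j$ orthogonal to every point issued before the $j$th success. Inductively, these points depend only on $u_1,\dots,u_{j-1}$, so the choice is possible in a large enough dimension.

If $T\le M/(4p_0)$, Markov's inequality shows that fewer than $M$ successes occur with probability at least $3/4$. The output then has gradient norm at least $2\epsilon$, so its expected gradient norm exceeds $\epsilon$. Hence a successful algorithm needs $T>M/(4p_0)\ge c\mathcal S$ calls, which take at least $c\mathcal S/b$ iterations. ∎

### A.6 Proofs of Theorem 4(b) and Corollary 1

On a single segment of length $n$, take the convex quadratic zero-chain
$$F(y)=\frac12(1-y_1)^2+\frac n2\sum_{j<n}(y_j-y_{j+1})^2 .$$
Its initial gap is $1/2$, and its Hessian has norm at most $n+1$ with respect to $|\cdot|$. The partial sums of $w=\nabla F(y)$ are
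$$\bar w_n=y_1-1,\qquad \bar w_j=y_1-1+n(y_j-y_{j+1})\quad(j<n).$$
If $y_n=0$ and $\mu=|w|_*$, then $|y_1-1|\le\mu$ and $|y_1|\le2\mu$. Hence $\mu\ge1/3$.

We now hide $F$ in $\ell_1^d$. Let $I=n|\mathcal Z|$, $d=(4nI)^n$ and $T_0=\{1,\dots,d\}$. At step $j$, let $E$ be the span of the first $j$ queries of all seeds, so $\dim E\le I$. By Auerbach's lemma, $E$ has a basis of $\ell_1$ unit vectors in which every $x\in E$ has coefficients of magnitude at most $\|x\|_1$.

Give each coordinate a weight equal to the sum of the absolute values of these basis vectors there. The total weight is at most $I$. Let $T_j$ be the lightest fraction $1/(4nI)$ of $T_{j-1}$. Then
$$|\langle\mathbf 1_{T_j},x\rangle|\le\|x\|_1/(4n)\qquad\text{for all }x\in E.$$
By the Hahn–Banach theorem, there is $\zeta_j$ with $\|\zeta_j\|_\infty\le1/(4n)$ such that $A_j=\mathbf 1_{T_j}+\zeta_j$ vanishes on $E$.

The sets $T_j$ are nonempty and strictly nested, so $\|\sum_jw_j\mathbf 1_{T_j}\|_\infty=|w|_*$. Since $\|w\|_1\le2n|w|_*$,
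$$\tfrac12|w|_*\le\Big\|\sum_jw_jA_j\Big\|_\infty\le\tfrac32|w|_* .$$

Put $f(x)=12\epsilon\ell F(Ax/\ell)$ with $\ell=\Delta/(6\epsilon)$. Its initial gap is at most $\Delta$, and its Hessian is constant with norm at most $162\epsilon^2(n+1)/\Delta$. We may therefore take $n=\lfloor\Delta L/(162\epsilon^2)\rfloor-1$. As in Sec. A.4, the first $n$ queries have $(Ax)_n=0$, and so $\|\nabla f\|_\infty\ge2\epsilon$ at each of them. This proves Theorem 4(b). ∎

For Corollary 1, the upper bounds follow from Theorems 1 and 3 and from steepest descent, which needs $O(\Delta L/\epsilon^2)$ queries in any norm. Theorems 2 and 4 give the lower bounds for $\ell_\infty$, $\ell_1$ and $\ell_2(\ell_1^J)$.

For $1<p<\infty$, Dvoretzky's theorem states that every normed space of large enough dimension contains a subspace 2-isomorphic to $\ell_2^D$. Applied to the dual of $\ell_p^d$, it gives a matrix $B$ with $\|w\|_2/2\le\|B^\top w\|_*\le\|w\|_2$. The reduction of Sec. A.5 then gives the lower bound $c\mathcal N$. ∎
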